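# A Characterization of Convex Regularizers for Sparse Recovery under Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which convex regularizers satisfy a sparse oracle inequality on every design with a Restricted Eigenvalue property. A known sufficient condition bounds each partial derivative of the regularizer from above and from below. We replace it by an averaged inequality on the subgradients, under which we bound the prediction error, the $L_1$ error and the number of selected features, reaching the minimax prediction rate $s\log(ed/s)$. Our main result is the converse: up to a rescaling of its parameters, the inequality is necessary for every convex regularizer. For regularizers invariant under permutations and sign changes, all constants in this equivalence are absolute. As a consequence, we find the order of the Restricted Eigenvalue cone which a convex regularizer needs in order to adapt to unknown sparsity.

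## 1 Introduction

Least squares with a convex penalty is a standard way to estimate an $s$-sparse vector in $\mathbb R^d$ from noisy linear measurements. Its guarantees usually take the form of oracle inequalities, valid on all designs which satisfy a Restricted Eigenvalue (RE) assumption [5]. Argyriou [1, Thm. 3.1] proved such inequalities, with prediction rate $s\log d$, for penalties whose slopes lie between two positive constants $A$ and $B$.

Other work has improved the rate and enlarged the class. The minimax rate $s\log(ed/s)$ is attained by a tuned Lasso and, without knowledge of $s$, by Slope [6, 17, 4]. For fixed designs, the analysis of Slope in [4] needs a stronger, weighted RE assumption. Sufficient conditions for general penalties include decomposability [13], its weak and approximate forms [20, 15], and the subdifferential condition of Lecué and Mendelson [11].

The known lower bounds address other questions. Bellec [2, 3] bounds the error on a given design through variational quantities involving that design, and shows that the Lasso needs the compatibility condition. Other results treat separable penalties on ill-conditioned designs [22], Gaussian designs [8, 12], or noiseless recovery [19]. To our knowledge, no condition on the regularizer has been shown to be both sufficient and necessary for the oracle inequality under RE.

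In this paper we give such a condition. Let $\mathcal R(F;s,c,\kappa)$ be the largest prediction risk of a regularizer $F$ over $s$-sparse targets and over designs with restricted eigenvalue $\kappa$ on a cone of width $c$. We define a deterministic number $Q(F;s,c,\kappa)$ from the subgradients of $F$ alone. For $\kappa\le1/16$ and every convex $F$ invariant under permutations and sign changes, we prove that
$$C^{-1}\,Q(\Lambda F;s,4c,\kappa)\ \le\ \mathcal R(F;s,c,\kappa)\ \le\ 20\,Q(F;s,c,\kappa),$$
where $C$ and $\Lambda$ are absolute constants. Several further results accompany this one:

- the upper bound needs no invariance; it extends all three bounds of [1, Thm. 3.1], with $\log(d/s)$ in place of $\log d$ and a narrower cone (Sec. 3)
- the condition admits penalties with $A=0$, such as Ky Fan norms and, for bounded targets, a smooth penalty of entropy type (Sec. 2.2)
- the converse also holds without invariance, at the cost of doubling $s$ and of constants polynomial in $c$; thus averaged forms of the slope bounds of [1] are necessary for every convex regularizer (Theorem 4.1)
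- a single convex regularizer can be minimax at two sparsity levels $s<s'$ exactly when the cone at level $s$ has width at least of order $\sqrt{\log(ed/s)/\log(ed/s')}$; moreover, on a cone of fixed width and for large $d/s$, Slope has infinite worst-case risk for every tuning (Corollaries 3.2, 4.1 and 4.2).

The converse results concern the prediction error, and regularizers chosen independently of the design. They are proved in Section 4.

## 2 Methodology

We observe
$$y=Xw^*+\nu, \tag{2.1}$$
where $X\in\mathbb R^{n\times d}$ is deterministic, $d\ge2$, and $\nu$ is standard Gaussian. As in [4], the columns are normalized by an inequality, $\|X_i\|\le1$, where $\|\cdot\|$ is the Euclidean norm. The model of [1] takes this form after dividing the design by $\sqrt n$, dividing the response by $\sigma$, and multiplying the coefficients by $\sqrt n/\sigma$.

We write $J(w)$ for the support of $w$ and $M(w)=|J(w)|$. A vector is *$s$-sparse* if $M(w)\le s$. The vector $\delta_J$ agrees with $\delta$ on $J$ and vanishes elsewhere.

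### 2.1 Regularization with Averaged Gradient Bounds

A *regularizer* is a proper, lower semicontinuous, convex function $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ which tends to infinity at infinity. It is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We absorb the regularization parameter into $F$ and let $\hat w$ be any solution of
$$\min\left\{\tfrac12\|Xw-y\|^2+F(w):w\in\mathbb R^d\right\}. \tag{2.2}$$
The optimality condition is
$$X^\top(y-X\hat w)\in\partial F(\hat w). \tag{2.3}$$
Since $\partial F$ is monotone, the fit $X\hat w$ is unique and is a 1-Lipschitz function of $y$.

Let $\delta_1^\downarrow\ge\dots\ge\delta_d^\downarrow$ be the ordered absolute values of the entries of $\delta$. For an integer $1\le s\le d$ and real numbers $c,k\ge1$, define
$$\|\delta\|_{(s)}=\Big(\sum_{j\le s}(\delta_j^\downarrow)^2\Big)^{1/2},\qquad \mathcal C(s,c)=\big\{\delta:\|\delta\|_1\le c\sqrt s\,\|\delta\|_{(s)}\big\},$$
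$$\tau_k=\sqrt{2\max\{\log(d/k),0\}},\qquad N_k(\delta)=\sum_{j=1}^d\min\Big\{\tau_k,\,2\sqrt{\log(3d/j)}\Big\}\,\delta_j^\downarrow .$$
The seminorm $N_k$ is at most $\tau_k\|\cdot\|_1$, is nonincreasing in $k$, and vanishes for $k\ge d$. Its weights equal $\tau_k$ for $j\le k$, and all of them are at least 1 when $k\le d/2$.

Our condition concerns an $s$-sparse vector $w$ with support $S$. Its parameters are numbers $k\ge1$ and $L,\Delta,\mu\ge0$, and a set $\mathcal C\subseteq\mathcal C(s,c)$.

**Assumption 2.1.** *For every $\delta\in\mathbb R^d$ and every $u\in\partial F(w+\delta)$,*
$$\langle u,\delta\rangle\ \ge\ N_k(\delta_{S^c})-\Delta+\begin{cases}-L\|\delta\|_{(s)}&\text{if }\delta\in\mathcal C,\\ \ \ \mu\|\delta\|_1&\text{if }\delta\notin\mathcal C.\end{cases}$$

Only the slope of $F$ along rays leaving $w$ is constrained. Outside the cone, this slope must dominate $N_k$, which represents the noise. Inside the cone a deficit is allowed, since the design provides curvature there. The margin $\mu$ is used only for the $L_1$ error.

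### 2.2 Examples

Suppose that, for some $a>0$ and all $\delta$ and $u\in\partial F(w+\delta)$,
$$\langle u,\delta\rangle\ge N_k(\delta_{S^c})+a\|\delta_{S^c}\|_1-L\|\delta_S\|-\Delta. \tag{2.4}$$
Outside $\mathcal C(s,c)$ we have $\|\delta_{S^c}\|_1\ge(c-1)\sqrt s\|\delta\|_{(s)}$. Hence Assumption 2.1 holds with $\mu=0$ and $\mathcal C=\mathcal C(s,c)$, for any $c\ge1+L/(a\sqrt s)$.

The *bounded gradient regularizers* of [1] satisfy
$$|u_i|\le B,\qquad u_ix_i\ge A|x_i|\qquad\text{for all }x,\ u\in\partial F(x),\ i. \tag{2.5}$$
This gives $\langle u,\delta\rangle\ge A\|\delta_{S^c}\|_1-B\|\delta_S\|_1$. So (2.4) holds with $a=A-\tau_k$, $L=B\sqrt s$ and $\Delta=0$, provided that $A>\tau_k$. For the variant $A(\|w\|_1+\alpha\|w\|)$ of the elastic net, one may take $L=A(\sqrt s+\alpha)$ rather than $A(1+\alpha)\sqrt s$. Thus $\alpha$ can be of order $\sqrt s$ without changing the rate.

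An *entropy-type regularizer* is $\lambda\sum_i\varphi(|w_i|)$ with $\varphi'(t)=\log(1+d^2t)$. Its gradient vanishes at zero and is unbounded. Put $A=\lambda\log(1+d)$ and suppose that $\|w\|_\infty\le d$. Then $u_i\delta_i\ge A(|\delta_i|-1/d)$ off $S$ and, by monotonicity, $u_i\delta_i\ge-3A|\delta_i|$ on $S$. So (2.4) holds with $a=A-\tau_k$, $L=3A\sqrt s$ and $\Delta=A$.

Finally, consider the *order statistics* $F(w)=\sum_j\alpha_jw_j^\downarrow$, with $\alpha_1\ge\dots\ge\alpha_d\ge0$ and $\alpha_1>0$. To bound $F(w+\delta)$ from below, assign the first $|S|$ weights to $S$ in the order of $|w|$, and the others in the order of $|\delta_{S^c}|$. As in [4], this yields
$$\langle u,\delta\rangle\ge F(w+\delta)-F(w)\ge\sum_{j=1}^{d-|S|}\alpha_{|S|+j}\,(\delta_{S^c})_j^\downarrow-\|\alpha\|_{(s)}\|\delta_S\|. \tag{2.6}$$
Let $s<d$ and let $\bar\alpha$ be the mean of $\alpha_{s+1},\dots,\alpha_d$. By Chebyshev's sum inequality, the sum in (2.6) is at least $\bar\alpha\|\delta_{S^c}\|_1$. The mean weight therefore takes the role that the smallest weight has in [1]. For instance, if $s\le d/4$, the Ky Fan norm $8\tau_s\sum_{j\le\lceil d/2\rceil}w_j^\downarrow$ satisfies (2.4) with $k=s$, $a=\tau_s$, $L=8\tau_s\sqrt s$ and $\Delta=0$.

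## 3 Sparsity Bounds

In this section we show that Assumption 2.1 is sufficient. We use three Gaussian inequalities.

- A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [7].
- For any centered Gaussian vector $\xi$, we have $P(|\xi_i|\le t_i\ \forall i)\ge P(|\xi_1|\le t_1)\,P(|\xi_i|\le t_i\ \forall i\ge2)$ (Šidák [16]).
- For a standard Gaussian vector $g$ and a closed set $K$, we have $E\,\mathrm{dist}^2(g,K)\le2\log(1/P(g\in K))$. This follows from Talagrand's transport inequality [18], applied to the law of $g$ conditioned on $K$.

The first lemma controls the noise. It combines the use of a sorted norm from [4, Thm. 4.1] with the projection on the active columns from [9].

**Lemma 3.1.** *Let $|S|\le s$ and $k\ge1$, and define*
$$K=\{\theta\in\mathbb R^n:\langle\theta,X\delta\rangle\le N_k(\delta_{S^c})\ \ \forall\delta\in\mathbb R^d\},\qquad\zeta=\mathrm{dist}(\nu,K).$$
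*Then $E\zeta^2\le s+3k+2$, and $\zeta\le\sqrt{s+3k+2}+t$ with probability at least $1-e^{-t^2/2}$.*

**Proof.** Since $\zeta$ is 1-Lipschitz in $\nu$, the second claim follows from the first. If $k>d/2$, then $K\supseteq\ker X^\top$ gives $E\zeta^2\le d\le2k$.

Let $k\le d/2$. Let $V$ be the orthogonal complement of the columns indexed by $S$, let $g$ be the projection of $\nu$ on $V$, and put $\xi=X^\top g$. Then $\xi_S=0$, and each $\xi_i$ is centered Gaussian with variance at most 1. By Šidák's inequality, the event $\mathcal A=\{\|\xi\|_\infty\le\tau_k\}$ has probability at least $(1-k/d)^d\ge4^{-k}$.

The same inequality shows that conditioning on $\mathcal A$ makes each $|\xi_i|$ stochastically smaller. Hence $E[e^{\xi_i^2/4}\mid\mathcal A]\le\sqrt2$, and $\sum_ie^{\xi_i^2/4}\le3d$ with conditional probability at least $1/2$. When both events occur,
$$\xi_j^\downarrow\le\min\{\tau_k,2\sqrt{\log(3d/j)}\}\quad\text{for all }j,$$
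so that $g\in K$. Talagrand's inequality in $V$ gives $E\,\mathrm{dist}^2(g,K\cap V)\le2\log(2\cdot4^k)\le3k+2$. The component of $\nu$ orthogonal to $V$ adds at most $s$. ■

We now state the assumption on the design.

**Assumption 3.1.** *For some $\kappa>0$, we have $\|X\delta\|\ge\kappa\|\delta\|_{(s)}$ for all $\delta\in\mathcal C$.*

Let $\mathcal X(s,c,\kappa)$ be the set of designs, with any number of rows and columns of norm at most 1, which satisfy Assumption 3.1 for $\mathcal C=\mathcal C(s,c)$. This is a form of the adaptive RE condition of [21]. The constant used in [1, 5] is
$$\kappa_{\rm RE}(s,c)=\min\big\{\|X\delta\|/\|\delta_J\|:\ |J|\le s,\ \delta\ne0,\ \|\delta_{J^c}\|_1\le c\|\delta_J\|_1\big\}.$$
By Lemma 5.1 in the appendix, each of the two conditions implies the other after a change of constants.

**Theorem 3.1.** *Consider the model (2.1) with an $s$-sparse $w^*$. Suppose that Assumption 2.1 holds at $w^*$ and that Assumption 3.1 holds with the same set $\mathcal C\subseteq\mathcal C(s,c)$. Let $\zeta$ be as in Lemma 3.1 with $S=J(w^*)$, and put*
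$$\mathcal E=L/\kappa+\sqrt\Delta+\zeta .$$
*Then every solution of (2.2) satisfies*
$$\|X(\hat w-w^*)\|\le\mathcal E, \tag{3.1}$$
$$\|\hat w-w^*\|_1\le\max\left\{\frac{c\sqrt s\,\mathcal E}{\kappa},\ \frac{\Delta+\zeta^2/4}{\mu}\right\}\qquad\text{if }\mu>0. \tag{3.2}$$
*If also $|u_i|\ge A>\tau_k$ whenever $u\in\partial F(x)$ and $x_i\ne0$, then*
$$M(\hat w)\le\frac{\phi_{\max}(\mathcal E+\zeta)^2}{(A-\tau_k)^2}, \tag{3.3}$$
*where $\phi_{\max}$ is the largest eigenvalue of $X^\top X$.*

**Proof.** Put $\delta=\hat w-w^*$ and let $\theta$ be the point of $K$ nearest to $\nu$. By (2.3), $u=X^\top(\nu-X\delta)$ belongs to $\partial F(w^*+\delta)$. Therefore
$$\|X\delta\|^2+\langle u,\delta\rangle=\langle\nu,X\delta\rangle\le N_k(\delta_{S^c})+\zeta\|X\delta\|.$$
If $\delta\in\mathcal C$, the two assumptions give
$$\|X\delta\|^2\le(\zeta+L/\kappa)\|X\delta\|+\Delta,\qquad\|\delta\|_1\le c\sqrt s\,\|X\delta\|/\kappa.$$
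If $\delta\notin\mathcal C$, Assumption 2.1 gives $\|X\delta\|^2+\mu\|\delta\|_1\le\zeta\|X\delta\|+\Delta$. In both cases (3.1) and (3.2) follow.

Since $\theta\in K$, we have $\|X^\top\theta\|_\infty\le\tau_k$. Hence $|X_i^\top(\nu-\theta-X\delta)|\ge A-\tau_k$ for every $i\in J(\hat w)$. Summing the squares proves (3.3). ■

**Corollary 3.1** (Bounded gradients). *Let $F$ satisfy (2.5) with $A>\tau_s=\sqrt{2\log(d/s)}$, and let $w^*$ be $s$-sparse. Suppose that $\kappa=\kappa_{\rm RE}(s,c_0)>0$ for some $c_0>B/(A-\tau_s)$. Put $z=\sqrt{4s+2}+t$ and $\mathcal E=B\sqrt s/\kappa+z$. Then, with probability at least $1-e^{-t^2/2}$,*
$$\|X(\hat w-w^*)\|\le\mathcal E,\qquad M(\hat w)\le\frac{\phi_{\max}(\mathcal E+z)^2}{(A-\tau_s)^2},$$
$$\|\hat w-w^*\|_1\le(1+c_0)\max\left\{\frac{\sqrt s\,\mathcal E}{\kappa},\ \frac{z^2}{4(c_0(A-\tau_s)-B)}\right\}.$$

**Proof.** Take $\mathcal C=\{\delta:\|\delta_{S^c}\|_1\le c_0\|\delta_S\|_1\}$, which lies in $\mathcal C(s,1+c_0)$. A vector in $\mathcal C$ satisfies the same cone inequality with $S$ replaced by the set of its $s$ largest entries, so Assumption 3.1 holds. Assumption 2.1 follows from $\langle u,\delta\rangle\ge A\|\delta_{S^c}\|_1-B\|\delta_S\|_1$, with
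$$k=s,\qquad L=B\sqrt s,\qquad\Delta=0,\qquad\mu=\frac{c_0(A-\tau_s)-B}{1+c_0}.$$
Now apply Theorem 3.1 and Lemma 3.1. ■

In these units, [1, Thm. 3.1] requires $A>\tau=\Gamma\sqrt{2\log d}$ and $c_0=(B+\tau)/(A-\tau)$, and bounds the prediction error by $(B+\tau)\sqrt s/\kappa$. (Its proof should use the event $\|X^\top\nu\|_\infty\le\tau$, which has probability at least $1-d^{1-\Gamma^2}$, so one takes $\Gamma>1$.) The corollary lowers $\tau$ to $\tau_s$ and removes it from both numerators, at the price of the additive term $z$. For the Lasso, the rate is that of [4], and tuning near $\tau_s$ is studied in [3].

**Corollary 3.2** (Truncated Slope). *Let $s'\le d$ and $F(w)=\sum_j\alpha_jw_j^\downarrow$, with $\alpha_j=6\sqrt{\log(3d/\min\{j,s'\})}$. There is an absolute constant $C$ such that, for every $s\le s'$,*
$$E\|X(\hat w-w^*)\|^2\le\frac{Cs\log(ed/s)}{\kappa^2}$$
*whenever $w^*$ is $s$-sparse, $X\in\mathcal X(s,c,\kappa)$ and $c\ge C\sqrt{\log(ed/s)/\log(ed/s')}$.*

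**Proof.** For $j\le d-|S|$, the $j$-th weight of $N_s$ is at most
$$2\sqrt{\log(3d/\max\{j,s\})}\le2\sqrt{\log(6d/(|S|+j))}\le\alpha_{|S|+j}/2.$$
So (2.6) gives (2.4) with $k=s$, $a=\alpha_d/2$, $\Delta=0$ and $L=\|\alpha\|_{(s)}\le6\sqrt{s\log(3ed/s)}$. Apply (3.1) and Lemma 3.1, noting that $\kappa\le1$. ■

## 4 Lower Bounds

We now show that Assumption 2.1 is necessary. Define
$$\mathcal R(F;s,c,\kappa)=\sup\big\{E\|X(\hat w-w^*)\|^2:\ X\in\mathcal X(s,c,\kappa),\ M(w^*)\le s\big\}.$$
Let $Q(F;s,c,\kappa)$ be the infimum of all $R\ge s$ such that
$$\langle u,\delta\rangle\ \ge\ N_R(\delta_{J(w)^c})-R-\kappa\sqrt R\,\|\delta\|_{(s)}\,\mathbf 1\{\delta\in\mathcal C(s,c)\} \tag{4.1}$$
for every $s$-sparse $w$, every $\delta$ and every $u\in\partial F(w+\delta)$, with $\inf\emptyset=\infty$. This is Assumption 2.1 with $k=\Delta=R$, $L=\kappa\sqrt R$ and $\mu=0$. It becomes weaker as $R$ grows, and $Q(tF;s,c,\kappa)\le t^2Q(F;s,c,\kappa)$ for $t\ge1$. Since $(2+\sqrt6)^2<20$, Theorem 3.1 gives
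$$\mathcal R(F;s,c,\kappa)\le20\,Q(F;s,c,\kappa)\qquad\text{for every regularizer }F. \tag{4.2}$$

The converse needs two lemmas. The first bounds the slopes from above by letting the signal grow, an idea used for seminorms in [3].

**Lemma 4.1.** *Let $\kappa>0$. Suppose that, for $X=\kappa I_d$, the prediction risk of $F$ is at most $R$ at every $m$-sparse target. Then $F$ is finite everywhere, and all its subgradients satisfy $\|u\|_{(m)}\le\kappa\sqrt R$.*

**Proof.** Let $u\in\partial F(x)$, let $v$ be an $m$-sparse unit vector, and take $w^*=tv$. With $\delta=\hat w-tv$, the vector $\hat u=\kappa(\nu-\kappa\delta)$ lies in $\partial F(\hat w)$. Monotonicity gives $\langle\hat u-u,tv+\delta-x\rangle\ge0$. The second moments of $\delta$ and $\hat u$ are bounded uniformly in $t$. Dividing by $t$ and taking expectations,
$$\langle u,v\rangle\le-\kappa^2E\langle\delta,v\rangle+O(1/t)\le\kappa\sqrt R+O(1/t).$$
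Letting $t\to\infty$ proves the bound. The range of $\partial F$ contains the relative interior of $\operatorname{dom}F^*$. So this domain is bounded, and $F$ is finite [14, Cor. 13.3.3]. ■

The second lemma is the main step. Given a subgradient, we build a design on which it produces a large error in the absence of noise. Designs with a prescribed kernel direction are used for noiseless recovery in [10, 19]. The difficulty here is that noise could hide this error. We prevent that by appending a block of Gaussian rows, whose number is comparable to the risk.

Call $\delta$ *spread* if $\delta\notin\mathcal C(m,2c)$. Let $\gamma\in(0,1]$ be the absolute constant of Lemma 5.2.

**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\kappa\le1/16$, and suppose that $\mathcal R(F;m,c,\kappa)\le R<\infty$ with $R\ge m\log(ed/m)$. Let $w$ be $m$-sparse, let $\delta$ be spread or zero, and let $x=w+\delta$ and $u\in\partial F(x)$.*

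*(a) We have $\langle u,\delta\rangle\ge-C_1R$.*

*(b) Suppose that $\langle u,\delta\rangle\le R$. Let $k\ge1$, and let $b$ be supported on a set $I$ with $|I|\ge d/2$. Then some vector $h$, obtained from $b$ by a signed permutation within $I$, satisfies*
$$F(x+h)-F(x)\ge\gamma N_k(b)-\|b\|^2-C_1R.$$

**Proof.** *Step 1: the design.* Put
$$Z=\frac18\Big(I_d-\frac{\delta\,\operatorname{sgn}(\delta)^\top}{\|\delta\|_1}\Big),$$
or $Z=I_d/8$ if $\delta=0$. Then $Z\delta=0$ and $\|Z_j\|\le1/4$. Also $Z_{jj}\ge1/16$, because a spread vector has $\|\delta\|_1>2\|\delta\|_\infty$. For spread $\delta$ and $v\in\mathcal C(m,c)$,
$$8\|Zv\|\ge\|v\|_{(m)}-\|\delta\|_{(m)}\frac{\|v\|_1}{\|\delta\|_1}\ge\tfrac12\|v\|_{(m)}.$$
Thus $\|Zv\|\ge\kappa\|v\|_{(m)}$ on $\mathcal C(m,c)$, and the same holds when $\delta=0$.

For a number $T\ge R$, to be chosen later, define
$$p=u/\sqrt T,\qquad\nu_0^*=\sqrt T+\langle p,\delta\rangle,\qquad\omega=13\sqrt R+|\nu_0^*|,\qquad\ell=\lceil16\omega^2\rceil.$$
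Since $R\ge\log(ed)$, we have $\ell\ge52^2\log(ed)$. Lemma 4.1 gives $\|p\|_\infty\le1/2$. Let $H\in\mathbb R^{\ell\times d}$ have independent $N(0,1/\ell)$ entries. Consider the target $w$, with design and noise
$$X=\begin{pmatrix}Z\\HZ\\p^\top\end{pmatrix},\qquad\nu=\begin{pmatrix}a\\\eta\\\nu_0\end{pmatrix},$$
where $\nu$ is independent of $H$. With probability at least $1-de^{-\ell/2}\ge0.99$, all columns of $HZ$ have norm at most $1/2$. In that case $X\in\mathcal X(m,c,\kappa)$.

*Step 2: recentering at $x$.* Let $x+\tilde h$ solve (2.2) after $\nu_0$ has been replaced by $\nu_0^*$. This replacement moves the fit by at most $|\nu_0|+|\nu_0^*|$. Markov's inequality and $P(|\nu_0|>3)\le0.01$ show that, with probability at least $0.97$,
$$\|X(\delta+\tilde h)\|\le\omega. \tag{4.3}$$
By $Z\delta=0$ and the choice of $\nu_0^*$, the vector $\tilde h$ minimizes
$$\tfrac12\|Zh-a\|^2+\tfrac12\|HZh-\eta\|^2+\tfrac12\langle p,h\rangle^2+F(x+h)-F(x)-\langle u,h\rangle. \tag{4.4}$$

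Put
$$r=\frac{\|\eta\|}{\sqrt\ell},\qquad a'=\frac{\sqrt\ell\,H^\top\eta}{\|\eta\|},\qquad H'=\Big(I_\ell-\frac{\eta\eta^\top}{\|\eta\|^2}\Big)H.$$
Conditionally on $(\eta,H')$, the vectors $a$ and $a'$ are independent and standard Gaussian. Moreover,
$$\|HZh-\eta\|^2=\tfrac1\ell\big(\langle a',Zh\rangle-r\ell\big)^2+\|H'Zh\|^2. \tag{4.5}$$
Define
$$G(h)=\tfrac12\|Zh\|^2+\tfrac12\|H'Zh\|^2+\tfrac12\langle p,h\rangle^2+F(x+h)-F(x)-\langle u,h\rangle,$$
$$D(g)=\sup_h\{\langle g,Zh\rangle-G(h)\},\qquad\Psi=\sqrt{2D}.$$
The function $D$ is convex and nonnegative, with $D(0)=0$, and it is random only through $H'$.

We claim that $\Psi$ is 1-Lipschitz. Let $G_0(v)=\inf\{G(h):Zh=v\}-\frac12\|v\|^2$. This function is convex and nonnegative, with $G_0(0)=0$, so $G_0^*\ge0$. By [14, Thm. 16.4],
$$\Psi(g)=\inf_\theta\big(\|g-\theta\|^2+2G_0^*(\theta)\big)^{1/2},$$
which is an infimum of 1-Lipschitz functions.

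*Step 3: $D$ is small.* Let $q=\langle a',Z\tilde h\rangle$ and $\rho=r-q/\ell$. Insert (4.5) in (4.4) and linearize the first term of (4.5) at $\tilde h$. The optimality condition is unchanged, so $\tilde h$ attains the supremum defining $D(a+\rho a')$. Hence
$$\tfrac12\langle p,\tilde h\rangle^2\le D(a+\rho a')\le D(a)+\rho q. \tag{4.6}$$
The first inequality compares the maximizer with $h=0$, using the convexity of $G-\frac12\langle p,\cdot\rangle^2$. The second uses $\tilde h$ as a candidate in $D(a)$.

On the event (4.3), $|q|\le\sqrt\ell\,\|HZ\tilde h\|\le\ell/4$. Also $E(r-1)^2\le E(r^2-1)^2=2/\ell$, so $|r-1|\le1/4$ with probability at least $0.98$. When both events occur, $\rho\in[1/2,3/2]$. Then (4.6) and the convexity of $D$ on the segment from $a$ to $a+\rho a'$ give
$$\max\{\Psi(a+a'/2),\ \Psi(a+\rho a')\}\le\Psi(a)+\sqrt\ell. \tag{4.7}$$

Let $\psi=E[\Psi(a)\mid\eta,H']$. Conditionally, $a+a'/2$ has the law of $\beta a$, with $\beta=\sqrt5/2$. Convexity and $D(0)=0$ give $D(\beta g)\ge\beta D(g)$. So $\Psi(a+a'/2)$ has conditional mean at least $\sqrt\beta\,\psi\ge1.05\,\psi$ and conditional variance at most $5/4$. By Chebyshev's inequality, with probability at least $0.97$,
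$$\Psi(a)\le\psi+10,\qquad\Psi(a+a'/2)\ge1.05\,\psi-10.$$

All these events hold together with probability at least $0.9$. On their intersection, (4.7) and $\sqrt\ell\ge52$ give
$$\psi\le400+20\sqrt\ell\le28\sqrt\ell. \tag{4.8}$$
Then (4.6) and (4.7) give $|\langle p,\tilde h\rangle|\le30\sqrt\ell$. Combining this with the last row of (4.3), we obtain the deterministic inequality
$$|\langle p,\delta\rangle|\le31\sqrt\ell. \tag{4.9}$$

*Step 4: proof of (a).* We may assume that $-\langle u,\delta\rangle\ge R$, and we take $T=-\langle u,\delta\rangle$. Then $\nu_0^*=0$ and $\ell=\lceil52^2R\rceil$. Inequality (4.9) reads $T\le31^2\ell$, which proves (a).

*Step 5: proof of (b).* Take $T=R$. By (a) and the hypothesis, $|\langle u,\delta\rangle|$ is at most an absolute multiple of $R$, and hence so is $\ell$.

Let $g$ be a new standard Gaussian vector. Let $h=h(g)$ be the signed permutation of $b$ within $I$ whose signs and order of absolute values agree with those of $g_I$. Changing the sign of $g_j$ changes only the sign of $h_j$. Therefore $Eh=0$, and $Eg_ih_j=Eh_ih_j=0$ for $i\ne j$. Using Lemma 5.2, we get
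$$E\langle g,Zh\rangle\ge\tfrac1{16}E\langle g,h\rangle\ge\gamma N_k(b),\qquad E\|Zh\|^2\le\tfrac1{16}\|b\|^2,\qquad E\langle p,h\rangle^2\le\tfrac14\|b\|^2.$$
For each fixed $v$ we have $E\|H'v\|^2\le\|v\|^2$. So, with probability at least $1/2$ over $(\eta,H')$, we have $E_g\|H'Zh\|^2\le\|b\|^2/8$. Fix a value of $(\eta,H')$ for which this and (4.8) both hold. Then
$$400\,\ell\ge\tfrac12(\psi^2+1)\ge E_gD(g)\ge E_g[\langle g,Zh\rangle-G(h)]\ge\gamma N_k(b)-\|b\|^2-E_g[F(x+h)-F(x)].$$
After enlarging $C_1$, some value of $h$ satisfies (b). ■

We can now prove the converse of Theorem 3.1.

**Theorem 4.1.** *There are absolute constants $C,\Lambda$ such that the following hold for all $1\le s\le d$, $c\ge1$ and $0<\kappa\le1/16$.*

*(i) Every symmetric regularizer satisfies*
$$C^{-1}Q(\Lambda F;s,4c,\kappa)\le\mathcal R(F;s,c,\kappa)\le20\,Q(F;s,c,\kappa).$$

*(ii) Let $F$ be any regularizer, let $2s\le d$, and suppose that $\mathcal R(F;2s,c,\kappa)\le R<\infty$. Then, for every $s$-sparse $w$, every $\delta$ and every $u\in\partial F(w+\delta)$,*
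$$\|u\|_{(s)}\le\kappa\sqrt R, \tag{4.10}$$
$$\langle u,\delta\rangle\ge\frac{\tau_{CR}}{Cc}\|\delta\|_1-CR\qquad\text{if }\delta\notin\mathcal C(s,16c). \tag{4.11}$$
*Moreover, $Q(\Lambda cF;s,16c,\kappa)\le Cc^4R$.*

**Proof.** The upper bound in (i) is (4.2), and (4.10) follows from Lemma 4.1. For the remaining claims, put $m=s$ and $R=\mathcal R(F;s,c,\kappa)$ in case (i), where we may assume $R<\infty$. Put $m=2s$ in case (ii).

On the identity design, every estimator has maximal risk at least an absolute multiple of $m\log(ed/m)$ over $m$-sparse vectors (see [4, Sec. 7]). After multiplying $R$ by an absolute constant, we may thus assume that $R\ge m\log(ed/m)$, so that Lemma 4.2 applies. Set
$$k=\lceil16(C_1+1)R/\gamma^2\rceil.$$
Then $s\le k=O(R)$. Here and below, $O(\cdot)$ hides only absolute constants.

*Proof of (i).* We first show that
$$F(w+b)-F(w)\ge\tfrac\gamma2N_{2k}(b)-k \tag{4.12}$$
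whenever $|S|\le s$, $w$ is supported in $S$ and $b$ is supported in $S^c$. The left side is nonnegative, by convexity and sign invariance. This settles the case $k>d/2$, in which $N_{2k}=0$.

Let $k\le d/2$. We may take $b\ge0$. Replacing the $k$ largest entries of $b$ within $S^c$ by their mean preserves $N_k(b)$ and does not increase $F(w+b)$. After this replacement,
$$\|b\|^2\le\|b\|_\infty\|b\|_1\le\|b\|_1^2/k\le N_k(b)^2/k.$$
Suppose that $N_k(b)=\gamma k/4$. By symmetry, Lemma 4.2(b) with $\delta=0$ and $I=S^c$ gives
$$F(w+b)-F(w)\ge\tfrac3{16}\gamma^2k-C_1R\ge\tfrac\gamma2N_k(b).$$
By convexity along the ray through $b$, the bound $F(w+b)-F(w)\ge\frac\gamma2N_k(b)$ persists when $N_k(b)>\gamma k/4$. When $N_k(b)<\gamma k/4$, we have $\frac\gamma2N_k(b)-k<0$. Since $N_k\ge N_{2k}$, this proves (4.12).

Now let $w$ be $s$-sparse, $S=J(w)$ and $u\in\partial F(w+\delta)$. Applying (4.12) at $w+\delta_S$,
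$$\langle u,\delta_{S^c}\rangle\ge F(w+\delta)-F(w+\delta_S)\ge\tfrac\gamma2N_{2k}(\delta_{S^c})-k. \tag{4.13}$$
With Lemma 4.1, this gives, for every $\delta$,
$$\langle u,\delta\rangle\ge\tfrac\gamma2N_{2k}(\delta_{S^c})-k-\kappa\sqrt R\,\|\delta\|_{(s)}.$$
If $\delta\notin\mathcal C(s,4c)$, then $\delta+\delta_S$ is spread. Lemma 4.2(a), at the sparse vector $w-\delta_S$, gives $\langle u,\delta+\delta_S\rangle\ge-C_1R$. Adding (4.13),
$$2\langle u,\delta\rangle\ge\tfrac\gamma2N_{2k}(\delta_{S^c})-k-C_1R.$$
The last two displays show that $Q(4F/\gamma;s,4c,\kappa)=O(R)$.

*Proof of (ii).* Since $\mathcal C(2s,2c)\subseteq\mathcal C(s,4c)$, every vector outside $\mathcal C(s,4c)$ is spread. Suppose first that $k\le d/2$, and put $r=k/(\tau_k\sqrt s)$.

We claim that, at any point $x$ to which Lemma 4.2(b) applies, there is an $s$-sparse $v$ with
$$\|v\|\le r,\qquad F(x+v)\ge F(x)+(C_1+1)R. \tag{4.14}$$
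Indeed, take $I=\{1,\dots,d\}$, and let $b$ have $k$ nonzero entries, all equal to $\gamma/(2\tau_k)$. The lemma gives $h$ with
$$F(x+h)-F(x)\ge\gamma^2k/4-C_1R\ge(C_1+1)R.$$
This $h$ is the average of the vectors $(k/s)h_J$ over the $s$-element subsets $J$ of its support. Each of these has norm at most $r$, and by convexity one of them satisfies (4.14).

Let $w$ be $s$-sparse, let $\delta\notin\mathcal C(s,16c)$, and let $u\in\partial F(w+\delta)$. Write $\|\delta\|_1=32c\sqrt s\,r\,t$. We show that $\langle u,\delta\rangle>R$ when $t=1$.

Suppose otherwise, and put $x=w+\delta/2$. By monotonicity, every $u'\in\partial F(x)$ has $\langle u',\delta/2\rangle\le R$. So there is $v$ as in (4.14). Since $\|\delta\|_{(s)}<2r$, the vector $\delta'=\delta/2-v$ satisfies $\|\delta'\|_{(s)}<2r$ and $\|\delta'\|_1\ge15c\sqrt s\,r$. Thus $\delta'$ is spread. Observe that
$$x+v=(w+2v)+\delta',\qquad w+\delta=(x+v)+\delta',$$
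and that $w+2v$ is $2s$-sparse. By Lemma 4.2(a), any $u''\in\partial F(x+v)$ has $\langle u'',\delta'\rangle\ge-C_1R$. Hence
$$F(w+\delta)\ge F(x+v)-C_1R\ge F(x)+R.$$
This contradicts $F(w+\delta)-F(x)\le\langle u,\delta/2\rangle\le R/2$.

For $t>1$, monotonicity along the ray now gives $\langle u,\delta\rangle\ge tR$. For $t<1$, we use Lemma 4.2(a). In all cases,
$$\langle u,\delta\rangle\ge\frac{R\,\tau_{2k}}{32ck}\|\delta\|_1-(C_1+1)R\qquad\text{for }\delta\notin\mathcal C(s,16c). \tag{4.15}$$
Next, (4.14) at $x=0$ and Lemma 4.1 give $R\le\kappa\sqrt R\,r$, and therefore
$$\tau_{2k}\sqrt s\le\kappa k/\sqrt R=O(\kappa\sqrt R). \tag{4.16}$$
If $k>d/2$, then $\tau_{2k}=0$, so (4.16) is trivial and (4.15) follows from Lemma 4.2(a). This proves (4.11).

Finally, let $\delta\in\mathcal C(s,16c)$. The entries of $u$ outside its $s$ largest are at most $\|u\|_{(s)}/\sqrt s$ in absolute value. Thus
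$$|\langle u,\delta\rangle|\le\|u\|_{(s)}\big(\|\delta\|_{(s)}+\|\delta\|_1/\sqrt s\big)\le17c\,\kappa\sqrt R\,\|\delta\|_{(s)}.$$
By (4.16), also $N_{2k}(\delta)=O(c\kappa\sqrt R)\|\delta\|_{(s)}$. Choose an absolute $\Lambda\ge\max\{32k/R,4/\gamma\}$. Together with (4.15), these bounds show that $\Lambda cF$ satisfies Assumption 2.1 on $\mathcal C(s,16c)$, with seminorm $N_{2k}$, $\Delta=O(cR)$ and $L=O(c^2\kappa\sqrt R)$. Hence $Q(\Lambda cF;s,16c,\kappa)=O(c^4R)$. ■

Inequalities (4.10) and (4.11) are averaged versions of the bounds $B<\infty$ and $A>0$ in (2.5). To interpret them, fix $c$ and $\kappa$ and let $d/s$ be large. If a convex regularizer attains the rate $s\log(ed/s)$ on all RE designs, then its $s$ largest slopes have root mean square at most of order $\sqrt{\log(d/s)}$. Outside the cone, its average slope is at least of that order, up to the additive term in (4.11). Conversely, a constant multiple of any regularizer with these two properties attains that rate, on a cone wider by a constant factor.

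For order statistics, the critical cone can be located explicitly.

**Corollary 4.1** (Order statistics). *Let $F$ and $\bar\alpha$ be as in (2.6), and put $c^*=\|\alpha\|_{(s)}/(\sqrt s\,\bar\alpha)\in[1,\infty]$. Let $c\ge1$, $\kappa\le1/16$ and $d\ge4cs$. Then $\mathcal R(F;s,c,\kappa)$ is finite if $c\ge1+c^*$, and infinite if $c<c^*/3$.*

**Proof.** The first claim follows from (2.6), (2.4) with $k=d$, and Theorem 3.1.

For the second, let $S=\{1,\dots,s\}$ and $\beta=3c\sqrt s/(d-s)\le s^{-1/2}$. Let $\delta$ equal $-\alpha_S/\|\alpha_S\|$ on $S$ and $\beta$ elsewhere. Then $\|\delta\|_{(s)}\le\sqrt2$ and $\|\delta\|_1>3c\sqrt s$, so $\delta\notin\mathcal C(s,2c)$. For $t>0$, choose $w$ supported in $S$ such that $w+t\delta=t\beta\mathbf 1$. Then $\alpha\in\partial F(w+t\delta)$, and
$$\langle\alpha,t\delta\rangle=t\big(3c\sqrt s\,\bar\alpha-\|\alpha\|_{(s)}\big)\longrightarrow-\infty\qquad(t\to\infty).$$
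If the risk were finite, this would contradict Lemma 4.2(a). ■

The Slope weights $\alpha_j=\lambda\sqrt{\log(2d/j)}$ of [4] have $c^*\ge\sqrt{\log(2d/s)/\log(2e)}$. So, for every $\lambda>0$, the worst-case risk of Slope is infinite when $1\le c\le\frac14\sqrt{\log(2d/s)}$. Some strengthening of RE, such as the one made in [4], is therefore needed. The last corollary shows that changing the regularizer does not help, and that the cone in Corollary 3.2 has the optimal order.

**Corollary 4.2** (Adaptation). *Let $F$ be any regularizer, and let $2s\le s'\le d$, $c\ge1$ and $\kappa\le1/16$. Suppose that $\mathcal R(F;2s,c,\kappa)\le Ks\log(ed/s)$. Suppose also that, on the identity design, the risk of $F$ is at most $Ks'\log(ed/s')$ at all $s'$-sparse targets. Then*
$$c\ge\gamma_K\sqrt{\frac{\log(ed/s)}{\log(ed/s')}},$$
*where $\gamma_K>0$ depends only on $K$.*

**Proof.** The claim is immediate if $d/s$ is bounded in terms of $K$, or if $16cs\ge d$. With $R=Ks\log(ed/s)$, we may therefore assume that $\tau_{CR}^2\ge\log(ed/s)$ and $\mathbf 1\notin\mathcal C(s,16c)$. Let $u\in\partial F(t\mathbf 1)$. Lemma 4.1 on the identity design, and (4.11) at $w=0$, give
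$$\sqrt{K\log(ed/s')}\ge\frac{\|u\|_{(s')}}{\sqrt{s'}}\ge\frac{\langle u,\mathbf 1\rangle}{d}\ge\frac{\sqrt{\log(ed/s)}}{Cc}-\frac{CR}{td}.$$
Let $t\to\infty$. ■

This restriction applies to a fixed regularizer. It does not apply to data-driven tuning, such as the adaptive choice of the Lasso parameter in [4].

## 5 Appendix

The first lemma relates the two RE conditions. Equivalences of this kind appear in [4, Sec. 8].

**Lemma 5.1.** *Let the columns of $X$ have norm at most 1. If $X\in\mathcal X(s,1+c,\kappa)$, then $\kappa_{\rm RE}(s,c)\ge\kappa$. If $\kappa_{\rm RE}(s,4c/\kappa)\ge\kappa$ with $0<\kappa\le1$, then $X\in\mathcal X(s,c,\kappa/2)$.*

**Proof.** The first claim follows from the Cauchy–Schwarz inequality.

For the second, let $\delta\in\mathcal C(s,c)$, let $J$ index its $s$ largest entries, and normalize so that $\|\delta_J\|=1$. Put $\epsilon=\kappa/4$. Averaging over signs gives a vector $v$ with entries $\pm s^{-1/2}$ on $J$, zero elsewhere, and $\|Xv\|\le1$. Replacing $v$ by $-v$ if necessary, we have $\|\delta_J+\epsilon v\|_1\ge\epsilon\sqrt s$. Then
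$$\|\delta_{J^c}\|_1\le c\sqrt s\le(c/\epsilon)\|\delta_J+\epsilon v\|_1,$$
so the RE inequality applies to $\delta+\epsilon v$. It gives $\|X\delta\|\ge\kappa(1-\epsilon)-\epsilon\ge\kappa/2$. ■

**Lemma 5.2.** *There is an absolute constant $\gamma\in(0,1]$ such that, if $g$ is standard Gaussian, $|I|\ge d/2$ and $b$ is supported on $I$, then*
$$\sum_jE\big[(g_I)_j^\downarrow\big]\,b_j^\downarrow\ge16\gamma N_k(b)\qquad\text{for all }k\ge1.$$

**Proof.** By summation by parts, it suffices to compare the sums of the first $l$ weights on the two sides, for each $l\le|I|$.

Choose $l$ disjoint subsets of $I$, each of size $q=\lfloor|I|/l\rfloor$. The sum of the $l$ largest entries of $|g_I|$ is at least the sum of the maxima over these subsets. By the standard lower bound for Gaussian maxima, its expectation is at least an absolute multiple of $l\sqrt{\log(1+q)}$.

By the Cauchy–Schwarz inequality and $l!\ge(l/e)^l$, the first $l$ weights of $N_k$ sum to at most $2l\sqrt{\log(3ed/l)}$. Since $1+q\ge\max\{2,d/(2l)\}$, we have $3ed/l\le(1+q)^6$, and the claim follows. ■
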